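# On the limits of smoothing the direct kernel estimator of a density ratio in tests of homogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The direct kernel estimator of a density ratio uses only ranks. Motoyama and Maesono (2018) modify it by smoothing the empirical distribution function of the reference sample. We determine how much any such modification can gain in testing homogeneity of two samples of equal size $n$, against relative densities in a Hölder ball of exponent $\beta$ that are separated from 1 in $L^2$. We find the exact limit of the maximin power over all tests, for every $\beta\ne1/4$ when the reference density is only assumed to have a bounded derivative, and for every $\beta>0$ when it is known. The constants are the values of two extremal problems.

For $\beta>1/4$, even exact knowledge of the reference distribution saves asymptotically just half of the observations. For $\beta<1/4$, the critical separation without that knowledge has order $n^{-5\beta/(4\beta+4)}$. The bound is attained by comparing the number of runs of length one with the number of longer runs, while the Wald–Wolfowitz test has efficiency $2^{-1/5}$. In the same range, if the reference density lives on $[0,1]$ and is bounded above and away from zero, a two-bandwidth version of the smooth estimator beats every rank test by a power of $n$.

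## 1. Introduction

Suppose that $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ are independent samples from distribution functions $F$ and $G$, whose densities satisfy $f=(r\circ G)g$. The relative density $r$ is a probability density on $[0,1]$. Ćwik and Mielniczuk (1989) estimate $f(x)/g(x)$ by
$$\frac1{nh}\sum_{i=1}^nK\left(\frac{G_n(x)-G_n(X_i)}h\right),$$
where $G_n$ is the empirical distribution function of the $Y_i$. Motoyama and Maesono (2018) regard the discreteness of $G_n$ as a drawback and substitute a kernel estimator $\widehat G$. They study the result at a fixed point, assuming that $g'$ and $r^{(4)}$ are bounded.

We ask how far a replacement of $G_n$ can take us. At a fixed point the bandwidth is much larger than the step $1/n$ of $G_n$, and both estimators have mean squared error of order $n^{-4/5}$. Optimal pointwise rates for smooth ratios are given by Holzmann and Meister (2026). We therefore turn to the first application named by Motoyama and Maesono, the test of $F=G$, where the step $1/n$ can matter.

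Write $\beta=k+\gamma$ with an integer $k\ge0$ and $0<\gamma\le1$, and put
$$[v]_\beta=\sup_{x\ne y}\frac{|v^{(k)}(x)-v^{(k)}(y)|}{|x-y|^\gamma}.$$
Fix $L,M>0$ and a level $\alpha\in(0,1)$. With $\|\cdot\|$ the $L^2$ norm, let $\mathcal R(\varepsilon)$ consist of the relative densities with $[r]_\beta\le L$ and $\|r-1\|\ge\varepsilon$. Let $\mathcal G$ consist of the densities on $\mathbf R$ with $|g'|\le M$. The maximin power is
$$\Pi_n(\varepsilon)=\sup_\phi\ \inf_{g\in\mathcal G,\ r\in\mathcal R(\varepsilon)}E_{r,g}\phi,$$
where $\phi$ runs over all randomized tests with $E_{1,g}\phi\le\alpha$ for every $g\in\mathcal G$. Let $\Pi_n^0(\varepsilon)$ be the same quantity when $G$ is known. It bounds what any estimator of $G$ can achieve under any assumption on $g$.

For known $G$, the critical order of $\varepsilon$ is $n^{-2\beta/(4\beta+1)}$ (Ingster, 1987). Arias-Castro et al. (2018) treat two Hölder densities. Exact constants are known for ellipsoids and related sequence classes (Ermakov, 1990; Ingster and Suslina, 2003), and for Hölder balls with separation in the supremum norm (Lepski and Tsybakov, 2000). We know of none for Hölder balls with $L^2$ separation. The threshold $1/4$ also occurs in fixed-design regression (Guerre and Lavergne, 2002).

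The closest work is Diakonikolas et al. (2015). For separation on a partition into $m$ intervals, they find the sample complexity $\max(m^{4/5}\varepsilon^{-6/5},m^{1/2}\varepsilon^{-2})$ up to constant factors. They use the runs statistic of Wald and Wolfowitz (1940) and a Ramsey reduction to ranks, which we borrow. Our exponent for $\beta<1/4$ is the Hölder counterpart of their $m^{4/5}$. Diakonikolas et al. (2017) show that spacings help on discrete domains of limited size, and our Theorem 2.4 is a simple continuous instance of that effect. The new results here are the exact limits and the tests attaining them. In particular, the number of runs turns out not to be optimal.

Section 2 states the results, Section 3 compares sample sizes, and Section 4 contains the main proofs. We do not determine the limit of $\Pi_n$ at $\beta=1/4$.

## 2. Maximin power and optimal tests

Order the pooled sample, and let $\xi_i$ be $1$ or $-1$ according as its $i$th member is an $X$ or a $Y$. A *rank test* is a randomized test depending only on these labels. Its power depends on $r$ but not on $g$. We begin with the reduction of Diakonikolas et al. (2015), adapted to $\mathcal G$.

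**THEOREM 2.1.** *For every test $\phi$ of level $\alpha$ over $\mathcal G$, there is a rank test $\phi^*$ of level $\alpha$ such that $E_r\phi^*\ge\inf_{g\in\mathcal G}E_{r,g}\phi$ for all continuous $r$.*

PROOF. Let $b$ be a smooth density supported in $[0,1]$, and put $b_j=b(\cdot-j)$. For integers $j_1<\dots<j_{2n}$ and a permutation $\pi$, let $\phi_\pi(j_1,\dots,j_{2n})$ be the mean of $\phi$ when its arguments are independent and the $i$th has density $b_{j_{\pi(i)}}$. By Ramsey's theorem there is a set $J_q$ of $q$ integers on whose $2n$-subsets each $\phi_\pi$ varies by at most $1/q$. Along a subsequence of $q$, these values converge to numbers $\phi^*_\pi$.

The density $g_q=q^{-1}\sum_{j\in J_q}b_j$ belongs to $\mathcal G$ for large $q$. By continuity of $r$, the corresponding $f$ is within $o(1)$ in total variation of the mixture of the $b_j$ with successive weights $\int_{(i-1)/q}^{i/q}r$. The probability that two observations use the same component tends to zero. Hence $E_{r,g_q}\phi\to E_r\phi^*$ for every continuous $r$, including $r=1$. Averaging over permutations within each sample makes $\phi^*$ a function of the labels. ∎

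Let $\mathcal V$ be the class of strictly stationary real processes $V$ on $\mathbf R$ with $[V]_\beta\le1$ almost surely and $EV(0)^2=1$. Write
$$c_V(t)=EV(0)V(t)=\int e^{i\omega t}\mu_V(d\omega),$$
and define
$$A_\beta=\inf_{V\in\mathcal V}\int\omega^{-2}\mu_V(d\omega),\qquad B_\beta=\inf_{V\in\mathcal V}\|c_V\|.$$
Both constants are positive and finite (Section 4). We do not have closed forms for them. Throughout, $\varepsilon=\varepsilon_n\to0$ and
$$h=(\varepsilon/L)^{1/\beta}.$$
Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. Put
$$S_j=\sum_{i=1}^{2n-j}\xi_i\xi_{i+j},\qquad S=S_1-S_2.$$

**THEOREM 2.2.** *Let $0<\beta<1/4$ and $n^{5/2}\varepsilon^2h^2\to\lambda\in(0,\infty)$. Then*
$$\Pi_n(\varepsilon)\to\Phi(2A_\beta\lambda-z_\alpha).$$
*The test that rejects when*
$$S>2z_\alpha\sqrt n\quad\text{or}\quad S_1>\sqrt n\log n\tag{1}$$
*has asymptotic level $\alpha$, and its minimum power over $\mathcal R(\varepsilon)$ has this limit. The minimum power of the Wald–Wolfowitz test, which rejects when $S_1>z_\alpha\sqrt{2n}$, tends to $\Phi(\sqrt2A_\beta\lambda-z_\alpha)$.*

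The test (1) does not involve $\beta$, $L$ or $\varepsilon$. It can be read in terms of the run counts studied by Mood (1940). Let $R_1$ be the number of runs of length one and $R_+$ the number of longer runs. The term $\xi_{i+1}(\xi_i-\xi_{i-1})$ equals $2$ if a longer run starts at $i$, equals $-2$ if a run of length one starts there, and vanishes otherwise. Thus $|S-2(R_+-R_1)|\le3$.

For the other results we use the direct estimator. Reserve $n_0=\lceil n/\log n\rceil$ of the $Y_i$ to form an estimator $\bar G$ of $G$. From the remaining data, keep independent Poisson numbers of $X$'s and $Y$'s with mean $\nu=n-2n_0$. If too few are available, which has vanishing probability, accept the hypothesis. For the retained points $Z_i$ with labels $\xi_i$, set
$$T(\bar G,h)=\sum_{i\ne j}\xi_i\xi_jK\left(\frac{\bar G(Z_i)-\bar G(Z_j)}h\right).$$
For fixed $j$, the kernel sum over the $X$'s is a multiple of the direct estimator at $Z_j$. Without $\bar G$, this is a statistic of the type studied by Anderson et al. (1994).

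**THEOREM 2.3.** *Let $n\varepsilon^2\sqrt h\to\lambda\in(0,\infty)$. Then*
$$\Pi_n^0(\varepsilon)\to\Phi\left(\frac{B_\beta\lambda}{\sqrt2}-z_\alpha\right)\quad\text{for every }\beta>0,$$
$$\Pi_n(\varepsilon)\to\Phi\left(\frac{B_\beta\lambda}{2\sqrt2}-z_\alpha\right)\quad\text{for every }\beta>1/4.$$
*Tests based on $T(G_{n_0},h)$, with the unsmoothed empirical distribution function and a suitable $K$, come arbitrarily close to the second limit.*

The last result gives a class on which smoothing improves the rate. It uses different bandwidths inside and outside $\widehat G$.

**THEOREM 2.4.** *Let $0<\beta<1/4$, and let $g$ range over the densities on $[0,1]$ with $1/D\le g\le D$, for fixed $D\ge1$. Take $K(u)=\frac{15}{16}(1-u^2)^2I(|u|\le1)$, and form $\widehat G$ from the reserved observations with kernel $K$ and bandwidth $n^{-1/5}$. There are constants $c,C>0$ such that, if $n^{2\beta/(4\beta+1)}\varepsilon\to\infty$, the test*
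$$T(\widehat G,ch)>Cn\sqrt h$$
*has level $\alpha$ for large $n$, and its power tends to one uniformly in $g$ and $r\in\mathcal R(\varepsilon)$. If also $n^{5\beta/(4\beta+4)}\varepsilon\to0$, every level $\alpha$ rank test has minimum power at most $\alpha+o(1)$.*

Theorems 2.2–2.4 are proved in Section 4.

## 3. Comparison of sample sizes

Fix a target power $\Phi(d-z_\alpha)$ with $d>0$, and let $\varepsilon\to0$. The theorems give these asymptotic sample sizes.

| Setting | Size of each sample |
|---|---|
| $G$ known, any $\beta$ | $\sqrt2\,dB_\beta^{-1}\varepsilon^{-2}h^{-1/2}$ |
| $g\in\mathcal G$, $\beta>1/4$ | $2\sqrt2\,dB_\beta^{-1}\varepsilon^{-2}h^{-1/2}$ |
| $g\in\mathcal G$, $\beta<1/4$ | $\{d/(2A_\beta)\}^{2/5}(\varepsilon h)^{-4/5}$ |
| Wald–Wolfowitz test, $\beta<1/4$ | $2^{1/5}$ times the preceding entry |

**Example.** A bound on $r^{(4)}$, as in Motoyama and Maesono (2018), corresponds to $\beta=4$. Under their condition on $g$, no test needs asymptotically fewer observations than tests built on the unsmoothed estimator. No further assumption on $g$ can save more than half.

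For $\beta=1/8$, the best rank test needs a sample of order $\varepsilon^{-36/5}$. Under the bounds on $g$ in Theorem 2.4, the smooth test is consistent as soon as $n\varepsilon^6\to\infty$. Near this boundary its outer bandwidth is about $n^{-4/3}$, well below the step of $G_n$.

## 4. Appendix

We use two standard facts about tests. First, a distribution-free test of asymptotic level $\alpha$ can be given level $\alpha$ by multiplying it by a factor tending to one. Second, if a log likelihood ratio converges under the null hypothesis to $N(-d^2/2,d^2)$, then level $\alpha$ tests have power at most $\Phi(d-z_\alpha)+o(1)$. This follows from the Neyman–Pearson lemma and Le Cam's third lemma.

Taylor's formula and the equivalence of norms on polynomials give, for an interval $I$, $0<w\le|I|$ and $j\le k$,
$$\sup_I|v^{(j)}|\le Cw^{-j}\left\{[v]_\beta w^\beta+w^{-1/2}\|v\|_{L^2(I)}\right\}.\tag{2}$$
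Thus $\|r-1\|\to0$ implies $\|r-1\|_\infty\to0$ in our class. The $L^1$ version of (2) shows that the class is uniformly bounded.

### Preliminary lemmas

**LEMMA 4.1.** *Let $P_n\to\infty$, and let $v_n$ on $[0,P_n]$ satisfy $\limsup[v_n]_\beta\le1$ and $\int v_n^2=P_n$. Extend $v_n$ by zero, and let $\mu_n$ be the probability measure with characteristic function $P_n^{-1}\int v_n(x)v_n(x+t)\,dx$. Then a subsequence of $\mu_n$ converges weakly to $\mu_V$ for some $V\in\mathcal V$. Moreover, $\{\mu_V:V\in\mathcal V\}$ is convex and weakly compact.*

PROOF. Let $V_n(t)=v_n(P_nU+t)$, with $U$ uniform on $[0,1]$. Any fixed window about $P_nU$ lies in $[0,P_n]$ with probability tending to one, and $EV_n(t)^2\le1$. By (2) and the Arzelà–Ascoli theorem, a subsequence converges in law, locally in $C^k$, to a process $W$. This process is stationary, $[W]_\beta\le1$, and $EW(0)^2\le1$.

Let $\Delta_t$ be the difference operator of order $k+1$ with step $t$. Away from the endpoints, $|\Delta_tv_n|\le[v_n]_\beta|t|^\beta$. Also $\sup v_n^2=o(P_n)$, by (2) with $w=P_n^{1/(2\beta+1)}$, so the endpoints contribute $o(1)$ below. Bounded convergence gives
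$$\int e^{i\omega s}|e^{i\omega t}-1|^{2k+2}d\mu_n=\frac1{P_n}\int\Delta_tv_n(x)\Delta_tv_n(x+s)\,dx\to E\,\Delta_tW(0)\Delta_tW(s).$$
Integrate over $t\in[0,1]$, and put $q(\omega)=\int_0^1|e^{i\omega t}-1|^{2k+2}dt$. Lévy's continuity theorem yields $q\mu_n\to q\mu_W$ weakly. The function $q$ is continuous and bounded away from zero outside every neighbourhood of the origin. Since $\mu_n$ has mass one,
$$\mu_n\to\mu_W+\{1-EW(0)^2\}\delta_0.$$
This is $\mu_V$ for $V=W\pm\{1-EW(0)^2\}^{1/2}$, with an independent fair sign, and $V\in\mathcal V$.

The same argument, without endpoints, applies to any sequence in $\mathcal V$ and proves compactness. Mixtures give convexity. ∎

Compactness implies $A_\beta,B_\beta>0$. A sinusoid with uniform phase shows that $A_\beta<\infty$. A uniformly shifted sequence of bumps with independent signs shows that $B_\beta<\infty$.

For a periodic function, $\langle\cdot\rangle$ denotes its mean over a period.

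**LEMMA 4.2.** *Let $\theta>0$.*

(a) *There are $P>0$ and a random function $\varphi$ supported in $[0,P]$, with symmetric law and uniformly bounded derivatives of orders $0,\dots,k$, such that independent copies $\varphi_j$ satisfy*
$$E\int\varphi^2>P,\qquad E\Big(\int\varphi_1\varphi_2\Big)^2\le P(B_\beta+\theta)^2,$$
*and all finite sums $\sum_j\varphi_j(\cdot-jP)$ have seminorm $[\cdot]_\beta$ bounded by a constant less than one.*

(b) *If $\beta<1$, there is a periodic $C^1$ function $\psi$ with $\psi(0)=0$ such that $v=\psi'$ satisfies $[v]_\beta<1$, $\langle v^2\rangle>1$ and $\langle\psi^2\rangle\le A_\beta+\theta$.*

PROOF. The map $v\mapsto\kappa v(\cdot/\kappa^{2/\beta})$ divides the seminorm by $\kappa$ and multiplies the mean square by $\kappa^2$. Taking $\kappa$ slightly above one, we see that it suffices to obtain the stated inequalities up to arbitrarily small errors.

Choose a smooth $\chi$ with compact support in $(0,1)$, $0\le\chi\le1$, and $\int\chi^2$ close to one. Put $\chi_P=\chi(\cdot/P)$ and let $P\to\infty$.

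(a) Choose $V$ nearly attaining $B_\beta$. The event $\Omega=\{\int_0^PV^2\le P\log P\}$ has probability tending to one. Put $\varphi=\pm\chi_PVI_\Omega$, with an independent fair sign. The $V(t)^2$ are uniformly integrable, so $P^{-1}E\int\varphi^2\to\int\chi^2$. Dropping the indicators gives
$$E\Big(\int\varphi_1\varphi_2\Big)^2\le\iint\chi_P^2(s)\chi_P^2(t)c_V^2(s-t)\,ds\,dt\le P\|c_V\|^2.$$

On $\Omega$, (2) with $w=(P\log P)^{1/(2\beta+1)}$ gives $\sup_{[0,P]}|V^{(j)}|=o(P^{\beta-j})$ uniformly for $j\le k$. Consequently $[V^{(j)}]_\gamma=o(P^{k-j})$ on $[0,P]$ for $j<k$. Leibniz's rule now gives $[\varphi]_\beta\le1+o(1)$ and $\sup|\varphi^{(k)}|=o(P^\gamma)$. The supports of different blocks are separated by a fixed multiple of $P$, so their sums also have seminorm at most $1+o(1)$.

(b) Choose $V$ nearly attaining $A_\beta$. Dividing its spectral representation by $i\omega$ gives a primitive $\Psi$ with $E\Psi(t)^2=\int\omega^{-2}d\mu_V$ for all $t$. Now let $\Omega=\{\int_0^P(V^2+\Psi^2)\le P\log P\}$, and use the block $\chi_P\Psi I_\Omega$.

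On $\Omega$ we have $\sup_{[0,P]}\Psi^2=O(P\log P)$. Hence $\chi_P'\Psi$ and its derivative tend to zero uniformly. The derivative of the block therefore obeys the bounds on the seminorm and mean square found in (a). Place many independent blocks side by side, choose a realization by the law of large numbers, and repeat it periodically. ∎

**LEMMA 4.3.** *Let $v=v_n$ on $[0,1/h]$ have uniformly bounded derivatives of orders $0,\dots,k$. Suppose that $\limsup[v]_\beta<1$, $\liminf h\int v^2>1$ and $h\int v\to0$. For large $n$, each of the following pairs of densities on $[0,1]$ has $r\in\mathcal R(\varepsilon)$:*
$$\text{(I)}\quad f\propto1+\varepsilon v(\cdot/h),\quad g=1;\qquad\quad\text{(II)}\quad f\propto1+\tfrac\varepsilon2v(\cdot/h),\quad g\propto1-\tfrac\varepsilon2v(\cdot/h).$$

PROOF. The normalizing constants are $1+o(\varepsilon)$, so $\|r-1\|^2=\varepsilon^2\{h\int v^2+o(1)\}$ in both cases. The Hölder bound is immediate in (I).

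In (II), put $\sigma(y)=G^{-1}(hy)/h$. Up to constant factors $1+o(\varepsilon)$,
$$r(hy)=\frac{1+\varepsilon v(\sigma)/2}{1-\varepsilon v(\sigma)/2},\qquad\sigma'=\frac1{1-\varepsilon v(\sigma)/2}.$$
Up to such a factor and an additive constant, the $k$th derivative of $r(hy)/\varepsilon$ is thus $\{v^{(k)}+\varepsilon R_n(v,\dots,v^{(k)})\}\circ\sigma$, where the $R_n$ are uniformly Lipschitz on the relevant range. Each $[v^{(j)}]_\gamma$ is bounded, and $\sigma'\to1$ uniformly. Hence $[r]_\beta\le L\{[v]_\beta+o(1)\}$. ∎

For rank statistics we may transform the observations by $H=(F+G)/2$. The two samples then have densities $1+\eta$ and $1-\eta$ on $[0,1]$, where $\eta\circ H=(f-g)/(f+g)$. Let $E^*$ denote expectation when the sample sizes are independent Poisson variables with mean $n$.

**LEMMA 4.4.** *Uniformly in $\eta$, $E(S_j-E^*S_j)^2=O(n)$ for $j=1,2$. If $\|\eta\|_\infty\to0$, then $(S_1-E^*S_1)/\sqrt{2n}$ and $(S-E^*S)/(2\sqrt n)$ each converge in law to $N(0,1)$.*

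PROOF. Inserting an observation changes $S_j$ by at most 5. The Efron–Stein inequality bounds its variance by $Cn$, and $|ES_j-E^*S_j|\le10\sqrt n$. This proves the first claim.

Suppose next that $\eta=0$. The claim for $S_1$ is the limit theorem of Wald and Wolfowitz (1940). For $S$, put $\xi_0=0$ and
$$p_i=E(\xi_{i+1}\mid\xi_1,\dots,\xi_i)=-\frac{\xi_1+\dots+\xi_i}{2n-i}.$$
Then $|p_i-p_{i-1}|\le2/(2n-i)$ and $Ep_i^2\le1/(2n-i)$. Summation by parts gives
$$S=\sum_i(\xi_{i+1}-p_i)(\xi_i-\xi_{i-1})+O(\log n).$$
The martingale has bounded increments and predictable variation $4n-2S_1+O_P(\log n)$. The martingale central limit theorem applies.

In general, put $\tau=\max(\|\eta\|_\infty,1/n)\to0$. Couple each observation independently with a uniform partner. With probability $1-\tau$ they coincide and are uniform; call such a pair good. Otherwise the observation has density $1\pm\eta/\tau\le2$. Let $S_j^0$ be computed from the partners.

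Insert one pair when both sample sizes lie in $[n/2,2n]$. The increments of $S_j$ and $S_j^0$ agree if the new pair is good and the window of radius $1/(n\sqrt\tau)$ about it contains at least two good points on each side and no point of a bad pair. This event has probability $1-o(1)$, uniformly. The increments of $S_j-S_j^0$ therefore have second moment $o(1)$.

Repeating the first argument, we find that $S_j-S_j^0$ has variance $o(n)$, and that its fixed-size and Poisson means differ by $o(\sqrt n)$. Since $E^*S_j^0=0$, we get $S_j-E^*S_j=S_j^0+o_P(\sqrt n)$. ∎

### Proof of Theorem 2.2

Here $nh\asymp n^{(4\beta-1)/(4\beta+4)}$, a negative power of $n$.

*Power of (1).* Lemma 4.4 gives the asymptotic level. Take any $r=r_n\in\mathcal R(\varepsilon)$. We may pass to subsequences freely.

We always have $[\eta]_\beta\le4L$ and $\|\eta\|\asymp\|r-1\|$. If $\|r-1\|\to0$, then more precisely $[\eta]_\beta\le(1+o(1))L/2$ and $\|\eta\|\sim\|r-1\|/2$. So, whether $\|r-1\|$ tends to zero or stays away from it, $\rho=2\|\eta\|/\varepsilon$ has lower limit at least one, and Lemma 4.1 applies to $v_n(y)=\eta(hy)/\|\eta\|$. Assume that $\mu_n\to\mu_V$.

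Put $\delta=2nh$. In the Poisson model the pooled points have constant intensity $2n$, and their labels are conditionally independent with mean $\eta$. Counting pairs with $j-1$ points between them gives
$$E^*S_j=4n^2\iint_{u<u'}\eta(u)\eta(u')e^{-2n(u'-u)}\frac{\{2n(u'-u)\}^{j-1}}{(j-1)!}\,du\,du'=2n\|\eta\|^2\operatorname{Re}\int\Big(\frac\delta{\delta+i\omega}\Big)^jd\mu_n.$$
With $\lambda_n=n^{5/2}\varepsilon^2h^2$, this becomes
$$E^*S_1=2\rho^2\lambda_n\sqrt n\int\frac{d\mu_n}{\delta^2+\omega^2},\qquad E^*S=4\rho^2\lambda_n\sqrt n\int\frac{\omega^2\,d\mu_n}{(\delta^2+\omega^2)^2}.\tag{3}$$

If $E^*S_1\ge2\sqrt n\log n$, the power tends to one by Lemma 4.4. Otherwise, (3) and tightness of $\mu_n$ give
$$\rho^2=O(\log n),\qquad\mu_n(|\omega|\le\sqrt\delta)=O(\delta\log n)\to0.$$
The first bound implies $\|\eta\|\to0$, and hence $\|\eta\|_\infty\to0$. For $|\omega|>\sqrt\delta$, the second integrand in (3) is at least $(1+\delta)^{-2}\omega^{-2}$. For every $R>0$, therefore,
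$$\liminf\frac{E^*S}{2\sqrt n}\ge2\lambda\int\min(\omega^{-2},R)\,d\mu_V.$$
Let $R\to\infty$. By Lemma 4.4, the lower limit of the power is at least $\Phi(2A_\beta\lambda-z_\alpha)$.

*The Wald–Wolfowitz test.* By (3), $E^*S_1\ge E^*S/2$. The same argument therefore gives power at least $\Phi(\sqrt2A_\beta\lambda-z_\alpha)-o(1)$.

Conversely, take $\psi$ and $v$ from Lemma 4.2(b). Put $\eta(u)=\frac\varepsilon2v(u/h')$, where $h'\sim h$ is chosen so that $[0,1]$ contains a whole number of periods. Lemma 4.3 shows that this is an admissible alternative. By (3) and Plancherel's identity,
$$E^*S_1\le(2n)^3\int_0^1\Big(\int_0^u\eta\Big)^2du\sim2\lambda\sqrt n\,\langle\psi^2\rangle.$$
Apply Lemma 4.4 and let $\theta\to0$.

*The bound for all tests.* By Theorem 2.1 it suffices to treat rank tests. Keep $v$, and call its period $P$. Put $N=2n+\lceil n^{2/3}\rceil$, $a=\varepsilon/2$, and now $\delta=Nh$. Let $\Theta$ be uniform on $[0,P]$, and let $\Gamma$ be an independent gamma variable with shape $N+1$ and scale one. Use the random alternative (II) with
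$$\eta(u)=a\,v(\Theta+\Gamma u/\delta),\qquad f\propto1+\eta,\quad g\propto1-\eta.$$
Since $\Gamma/N\to1$ in probability, Lemma 4.3 shows that $r\in\mathcal R(\varepsilon)$ with probability tending to one.

Draw $N$ independent uniform points, give them conditionally independent labels with mean $\eta$, and observe the ordered labels $\xi_1,\dots,\xi_N$. Since $\int\eta=O_P(\varepsilon h)$, both labels occur at least $n$ times with probability tending to one. Deleting the surplus at random then reproduces the original rank experiment. So it suffices to bound the power in this larger experiment. Under its null hypothesis the labels are independent fair signs.

If $U_{(i)}$ are the ordered points, the variables $\Gamma U_{(i)}$ have independent standard exponential increments. Hence
$$\Theta_i=\Theta+\Gamma U_{(i)}/\delta\pmod P$$
is a stationary random walk on the circle. Its step density relative to the uniform law is $P\delta e^{-\delta x}/(1-e^{-P\delta})=1+O(\delta)$. Let $Q$ be convolution with this density. Then
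$$\|Qw\|_\infty\le C\delta\|w\|_\infty\quad\text{if }\langle w\rangle=0.\tag{4}$$
The Fourier multiplier of $Q$ is $\delta/(\delta+i\omega)$, for $\omega\in2\pi\mathbf Z/P$. With $A=\langle\psi^2\rangle-\langle\psi\rangle^2\le A_\beta+\theta$, Parseval's identity gives
$$\langle vQv\rangle=\delta^2\{A+o(1)\},\qquad\langle vQ^2v\rangle=-\delta^2\{A+o(1)\}.\tag{5}$$

Let $1+w_i$ be the conditional density of $\Theta_i$ given $\xi_1,\dots,\xi_{i-1}$. The conditional mean of $\xi_i$ is $m_i=a\langle vw_i\rangle$. Bayes' formula gives $w_1=0$ and
$$w_{i+1}=\frac{Q\{a\xi_iv+w_i+\xi_i(avw_i-m_i)\}}{1+\xi_im_i}.$$
Each of the three terms in braces has mean zero. By (4) and induction, $\|w_i\|_\infty=O(a\delta)$, uniformly in $i$ and in the labels. It follows that $w_{i+1}=a\xi_iQv+Qw_i+O(a^2\delta^2)$. Substituting once more, with $\xi_0=0$,
$$w_{i+1}=a\xi_iQv+a\xi_{i-1}Q^2v+O(a^2\delta^2+a\delta^3).$$
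Together with (5), this yields the uniform expansion
$$m_{i+1}=a^2\delta^2A\{\xi_i-\xi_{i-1}+o(1)\}.$$

The likelihood ratio is $\prod_i(1+\xi_im_i)$. Under the null hypothesis, $\max|m_i|=O(n^{-1/2})$ and
$$\sum_im_i^2=2Na^4\delta^4A^2+o_P(1)\to(2A\lambda)^2.$$
By the martingale central limit theorem, the log likelihood ratio converges to $N(-d^2/2,d^2)$ with $d=2A\lambda$. Letting $\theta\to0$ completes the proof. ∎

### Proof of Theorem 2.3

Put $p=1$ when $G$ is known and $p=2$ otherwise.

*The bound for all tests.* We use independent random blocks, in the manner of Ingster. Fill $[0,1/h]$ with $J=\lfloor1/(Ph)\rfloor$ independent blocks from Lemma 4.2(a), and put $v=0$ on the remainder. Use alternative (I) if $p=1$ and (II) if $p=2$. By the law of large numbers and Lemma 4.3, $r\in\mathcal R(\varepsilon)$ with probability tending to one.

Observe Poisson processes whose intensities are $n'=n+n^{2/3}$ times the unnormalized densities. The normalizing constants are $1+O_P(\varepsilon\sqrt h)=1+o_P(n^{-1/2})$. These processes therefore supply two samples of size $n$ with probability tending to one, and it suffices to bound the power in this experiment.

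The likelihood ratio is a product of $J$ factors, which under the null hypothesis are independent copies of $\Lambda=E_\varphi\Lambda_\varphi$. Let $m$ be the null intensity of the labelled points in one block, and let $x_i$ be its relative perturbation under $\varphi_i$. The Poisson exponential formula gives
$$E_0\prod_{i\in I}\Lambda_{\varphi_i}=\exp\sum_{I'\subset I,\ |I'|\ge2}y_{I'},\qquad y_{I'}=\int\prod_{i\in I'}x_i\,dm.$$
With $\kappa=n'\varepsilon^2h/p\sim\lambda\sqrt h/p$, we have $y_{\{1,2\}}=\kappa\int\varphi_1\varphi_2$ and $y_{I'}=O(\kappa\varepsilon^{|I'|-2})$. By symmetry of $\varphi$,
$$JE_0(\Lambda-1)^2\to d^2:=\frac{\lambda^2}{2p^2P}E\Big(\int\varphi_1\varphi_2\Big)^2\le\frac{\lambda^2(B_\beta+\theta)^2}{2p^2}.$$

Next expand $E_0\prod_{i=1}^4(\Lambda_{\varphi_i}-1)$ in monomials in the $y_{I'}$. Only monomials involving all four indices occur. After averaging the signs, each index must occur at least twice. The only surviving monomial with fewer than three factors is $y_{\{1,2,3,4\}}^2$. Hence
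$$JE_0(\Lambda-1)^4=O\{J(\kappa^2\varepsilon^4+\kappa^3)\}\to0.$$
Lyapunov's theorem and the expansion of the logarithm show that the log likelihood ratio converges to $N(-d^2/2,d^2)$. Letting $\theta\to0$ bounds the limiting power by $\Phi(B_\beta\lambda/(p\sqrt2)-z_\alpha)$.

For $p=2$, these alternatives need not have $g\in\mathcal G$. However, the bound holds in particular for rank tests, and Theorem 2.1 transfers it to $\Pi_n$.

*Choice of the kernel.* By Lemma 4.1, the set of functions $c_V$ is convex and compact under locally uniform convergence. Let $c_R$ have the least $L^2[-R,R]$ norm in this set, say $b_R$. Compactness gives $b_R\uparrow B_\beta$ as $R\to\infty$. Convexity gives $\int_{-R}^Rc_Rc_V\ge b_R^2$ for every $V$.

Fix $0<\theta<B_\beta$, take $R$ large, and approximate $c_R$ in $L^2[-R,R]$. Since $|c_V|\le1$, we obtain an even, continuous, compactly supported $K\ne0$ such that
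$$\int Kc_V\ge(B_\beta-\theta)\|K\|\quad\text{for all }V\in\mathcal V.\tag{6}$$

*Attainment.* Transform the retained observations by $G$, and put $s=r-1$. Let $\zeta$ be the counting measure of the $X$'s minus $\nu\,du$ if $p=1$, and minus the counting measure of the $Y$'s if $p=2$. For a bounded symmetric kernel $w$, also regarded as an integral operator, the off-diagonal integral $T_w=\iint w\,d\zeta\,d\zeta$ decomposes as
$$T_w=\nu^2\int s\,(ws)+T_1+T_2.\tag{7}$$
Here $T_1$ and $T_2$ are single and double compensated Poisson integrals. They are centred and orthogonal, with
$$ET_1^2=4\nu^3\int(ws)^2(p+s),\qquad ET_2^2=2\nu^2\iint w^2(u,u')\{p+s(u)\}\{p+s(u')\}\,du\,du'.$$
If $|w|\le\tau I(|u-u'|\le Ch)$, then $\|ws\|\le2C\tau h\|s\|$. The three terms in (7) then have $L^2$ norms
$$O(\tau n^2h\|s\|^2),\qquad O(\tau n^{3/2}h\|s\|),\qquad O(\tau n\sqrt h).\tag{8}$$

First take $w_0(u,u')=K((u-u')/h)$, and reject when $T_{w_0}>z_\alpha\sigma_n$, where $\sigma_n=p\|K\|n\sqrt{2h}$.

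If $\|s\|_\infty\to0$, then $T_2/\sigma_n$ converges to $N(0,1)$. To see this, split $T_2$ according to the interval of length $h$ containing $u$. This gives $O(1/h)$ centred terms with a fixed range of dependence. Each is a double compensated integral of a bounded function over a region of intensity $O(nh)$, so its fourth moment is $O\{(nh)^2+(nh)^4\}$. Their sum has variance $\sim\sigma_n^2$, and the Lyapunov ratio is $O\{(n^2h)^{-1}+h\}\to0$. The central limit theorem for finitely dependent arrays applies. In particular, the test has asymptotic level $\alpha$.

Now take any sequence of alternatives, and put $\rho=\|s\|/\varepsilon\ge1$. Lemma 4.1, applied to $s(h\,\cdot)/\|s\|$, and (6) give
$$\frac{ET_{w_0}}{\sigma_n}\ge\rho^2\left\{\frac{\lambda(B_\beta-\theta)}{p\sqrt2}-o(1)\right\}.$$
By (8), $T_1/\sigma_n=O_P(\rho h^{1/4})$ and $T_2/\sigma_n=O_P(1)$. Along subsequences with $\rho\to\infty$, the power tends to one. Along those with $\rho$ bounded, $\|s\|_\infty\to0$ and the normal limit applies. This settles $p=1$.

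For $p=2$, the kernel must be computed from $G_{n_0}$. Since $\beta>1/4$, we have $n_0h/\log n\to\infty$. Apply Bernstein's inequality to a grid of $G$-mesh $\tau_nh$, with $\tau_n\to0$ sufficiently slowly. With probability tending to one, simultaneously for all $x,y$,
$$|G_{n_0}(x)-G_{n_0}(y)-G(x)+G(y)|\le o(1)\{h+|G(x)-G(y)|\}.$$
On this event, the kernel $w$ of $T(G_{n_0},h)$ satisfies $|w-w_0|\le o(1)I(|u-u'|\le Ch)$. Conditionally on the reserved observations, (8) gives $T_w-T_{w_0}=o_P(\rho^2\sigma_n)$. Under the null hypothesis the difference is $o_P(\sigma_n)$. The preceding conclusions therefore hold for this rank statistic. Let $\theta\to0$. ∎

### Proof of Theorem 2.4

Put $\widehat g=\widehat G'$. For large $n$, $1/(2D)\le E\widehat g\le D$ on $[0,1]$. Integration by parts gives
$$\|\widehat g-E\widehat g\|_\infty\le Cn^{1/5}\|G_{n_0}-G\|_\infty\to0$$
in probability, uniformly in $g$. So, with probability tending to one, the derivative of $\widehat G\circ G^{-1}$ lies in $[1/(4D^2),2D^2]$ almost everywhere. Condition on reserved observations for which this holds.

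The kernel $w$ of $T(\widehat G,ch)$ then satisfies
$$0\le w(u,u')\le I(|u-u'|\le4D^2ch),\qquad\int_0^1w(u,u')\,du'\ge c_1ch,$$
with $c_1=c_1(D)>0$. For $r\in\mathcal R(\varepsilon)$ and sufficiently small fixed $c$,
$$\int s\,(ws)=\iint w\,s(u)^2-\frac12\iint w\{s(u)-s(u')\}^2\ge ch\{c_1\|s\|^2-C_1c^{2\beta}\varepsilon^2\}\ge\tfrac12c_1ch\|s\|^2.$$

By (8) and Chebyshev's inequality, a sufficiently large $C$ makes the conditional level at most $\alpha/2$. The assumption on $\varepsilon$ says that $n\varepsilon^2\sqrt h\to\infty$. Under the alternative, the mean divided by $n\sqrt h$ therefore tends to infinity, and the variance divided by the squared mean is
$$O\left(\frac1{n^2h\varepsilon^4}+\frac1{n\varepsilon^2}\right)\to0.$$
This proves uniform consistency. The statement on rank tests follows from Theorem 2.2 and the monotonicity of $\Pi_n(\varepsilon)$ in $\varepsilon$, on letting $\lambda\to0$. ∎
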